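# Correlation Alone Can Raise Personalized Prices, but It Takes Three Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms with shared components make correlated decisions. Jo et al. (2025) showed that this can harm consumers when firms choose between two fixed prices. We determine how large the harm can be when prices are unrestricted. In our market, $n$ firms compete once, a fraction $\lambda$ of consumers do not compare prices, and no algorithm can tell who those consumers are. We find that *(1)* when willingness to pay is predicted accurately, correlation lets firms capture any share of the surplus between $\lambda$ and an explicit constant $\kappa_n(\lambda)$, and no other share; *(2)* $\kappa_2(\lambda)=\lambda$, whereas for $n\ge3$ the ratio $\kappa_n(\lambda)/\lambda$ exceeds one and is unbounded as $\lambda\to0$; and *(3)* for $n\geq 3$ and small $\lambda$, correlated prediction errors raise profit further, by a factor whose limit we compute. The most harmful accurate algorithm gives no firm any regret, and no firm would lose by ignoring its correlated signal. We discuss what this means for the detection of algorithmic collusion.

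## 1. Introduction

Sellers use algorithms to decide which consumers receive a discount and how deep it should be. Competitors often obtain these algorithms from the same vendor or build them from the same data. Their offers can then be statistically dependent even though they never communicate.

Jo, Creel, Wilson, and Raghavan (2025) identified this dependence as a threat to competition. In their model, two firms predict a consumer's willingness to pay and offer either a list price or a fixed discount. Correlated errors lower consumer welfare, and firms sometimes accept a less accurate algorithm in return for correlation. An appendix to their paper observes that firms may follow a shared algorithm even when it predicts nothing.

**The limits of correlation.** These findings leave open the question a regulator most needs answered: how far can correlation raise prices? A model with two fixed prices cannot say, because it assumes the markups. When prices are free, a firm that learns about its rival's offer can undercut it by a penny. It is then unclear whether correlation can sustain any extra markup without an agreement or a threat of retaliation.

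**Our contributions.** We keep the consumer behavior of Jo et al. and allow any number of firms, any prices, and any joint distribution of algorithmic outputs. Our main result gives the exact range of equilibrium profits that correlation among accurate algorithms can produce, for every $n$ and $\lambda$ (Theorem 4.1). Equivalently, it finds the most profitable correlated equilibrium of Varian's (1980) model of sales.

Two firms gain nothing. Three or more always gain, and their profit rises from order $\lambda$ to order $\lambda^{1-1/n}$ (Corollary 4.2). We then allow arbitrary prediction errors and find the sharp asymptotic maximum profit for every valuation distribution in our model (Theorem 5.2). With at least three firms and sufficiently price-sensitive consumers, the industry strictly prefers suitable inaccurate algorithms to all accurate ones, however the latter are correlated (Corollary 5.3). Section 7 turns to antitrust.

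## 2. Related Work

**Homogeneity and personalized pricing.** Kleinberg and Raghavan (2021) and Bommasani et al. (2022) study the consequences of shared algorithms. Jo et al. (2025) bring this concern to pricing and are the source of our question. Bergemann, Brooks, and Morris (2015) characterize what information about willingness to pay can do for a monopolist. We follow their approach of ranging over all information structures.

**Information in price competition.** Varian (1980) introduced our underlying pricing game, and Baye, Kovenock, and de Vries (1992) characterized its Nash equilibria. Without frictions, neither correlation (Jann and Schottmüller, 2015) nor information about bounded valuations (Xu, Zhang, and Zhao, 2026) overturns the Bertrand outcome.

The closest work is Bergemann, Brooks, and Morris (2021). For a known valuation, they give a tight bound on prices when signals may reveal *how many prices the consumer compares*. Their bound applies to our accurate algorithms, but their extremal signals use information that ours lack. With two firms, for example, their bound is $\sqrt{\lambda(2-\lambda)}$ and ours is $\lambda$. We use their uniform price cuts in Lemma B.3, and the exponent $1-1/n$ in the upper bound comes from that technique. What is new is that this order is attainable with no information about search, and the exact value of what can be attained. The exact value requires both price cuts and price increases, over ranges that depend on the firm's own price.

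**The value of correlation.** Ashlagi, Monderer, and Tennenholtz (2008) study the ratio between the best correlated and the best Nash welfare. We compute this ratio for the firms in Varian's game. A divide between two and three players has appeared before. Pavlov (2023) finds one in all-pay auctions. Rudov, Sandomirskiy, and Yariv (2026) show that a regular Nash equilibrium of a finite game is an extreme correlated equilibrium exactly when at most two players randomize. Neither result determines how much firms can gain in our market.

**Algorithmic collusion.** Learning algorithms can sustain high prices through punishment (Calvano et al., 2020). Our game is played once, so punishment is unavailable. Hartline, Long, and Zhang (2024) propose auditing algorithms for calibrated regret. Hartline, Wang, and Zhang (2026) study the stronger requirement that correlation also carry no valuable information. Our worst case meets both standards.

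## 3. Model

There are $n\ge2$ firms selling identical goods at zero cost. A consumer wants one unit. Her valuation $v$ has distribution $F$ on $[\underline v,\bar v]$, where $0<\underline v\le\bar v<\infty$. Firms simultaneously offer prices $p_i\ge0$.

**Consumer behavior.** With probability $1-\lambda$ the consumer is a *shopper*. She takes the lowest price if it is at most $v$, breaking ties uniformly. With probability $\lambda\in(0,1)$ she is *lazy*. We allow either of two rules for lazy consumers:

- *Persistent:* she visits firms in random order and takes the first price that is at most $v$.
- *Captive:* she visits one random firm and buys if its price is at most $v$.

With two firms and two prices, the persistent rule gives the payoffs of Jo et al., with their $\sigma$ equal to $\lambda/2$. The captive rule is Varian's. All results hold under both rules except Corollary 5.1.

**Firms' utility and information.** Firm $i$'s utility $U_i(p;v)$ is its price times its probability of a sale. Before pricing, it privately observes a signal from its algorithm. The signals and $v$ may have any commonly known joint distribution. They are independent of whether the consumer is lazy and of the order of her visits.

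Algorithms are *accurate* if each firm's signal reveals $v$. An accurate algorithm may also output other things, such as a random seed that determines the discount. These outputs may be correlated across firms.

**Equilibrium concept.** We study Bayes Nash equilibria, including mixed ones, and write $\Pi=\sum_i\mathbb E U_i$ for industry profit. In equilibrium, the distribution of $(p,v)$ is *obedient*:

$$\mathbb E\,U_i(p;v)\ \ge\ \mathbb E\,U_i(\phi(p_i),p_{-i};v)$$

for every $i$ and every measurable, possibly randomized, rule $\phi$. Conversely, every obedient distribution is an equilibrium outcome when each algorithm privately recommends $p_i$. For a fixed $v$, obedient distributions are the correlated equilibria of Aumann (1974).

**The competitive benchmark.** For a commonly known $v$, every Nash equilibrium gives each firm $\lambda v/n$ (Baye et al., 1992). Accurate algorithms therefore yield $\Pi=\lambda\mathbb Ev$ if their signals are independent given $v$. They yield the same profit if their signals are identical, since play conditional on a common signal is a Nash equilibrium.

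## 4. Main Results

We first consider accurate algorithms, so that any departure from the benchmark is due to correlation alone. We show that *(1)* correlation can raise prices exactly when there are at least three firms; *(2)* the proportional effect is unbounded; and *(3)* it requires neither valuable signals nor prices that rise together.

**(1) Correlation alone can raise prices if and only if at least three firms compete.** Define

$$r=\frac{\lambda}{n-(n-1)\lambda},\qquad \gamma=(n-1)r,\qquad c=\gamma(n-2-2\gamma).$$

On the interval $I=\{t\ge0:ct<1\}$, let $A$ solve the linear equation

$$A'(t)=\frac{1+A(t)}{1+nt}+\gamma\,\frac{1+\gamma A(t)}{1-ct},\qquad A(0)=0. \tag{1}$$

Set $\kappa_2(\lambda)=\lambda$, and for $n\ge3$ set

$$\kappa_n(\lambda)=\min_{t\in I}\frac{1+A(t)}{1+nt}. \tag{2}$$

**Theorem 4.1.** *Fix $n\ge2$, $\lambda\in(0,1)$, and $F$. Across all accurate algorithms and all their equilibria, the set of industry profits is exactly*

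$$\big[\lambda\,\mathbb Ev,\ \ \kappa_n(\lambda)\,\mathbb Ev\big].$$

*Consumer welfare is $\mathbb Ev-\Pi$. For every $n\ge3$, we have $\lambda<\kappa_n(\lambda)<1$.*

Proofs are in Appendix B.

To see why a third firm matters, suppose the algorithm often sends two firms into a price war while telling the others to charge the full valuation. A firm told to charge the full valuation then expects cheap rivals. It sees no point in undercutting and settles for its lazy consumers. The algorithm can therefore occasionally give the same recommendation when no war is taking place. Those occasions make slightly lower prices profitable, which supports prices below them, and so on down the price distribution. In a duopoly, a price war occupies both firms and leaves nobody to hold the high price.

**(2) The proportional effect is unbounded as consumers become price sensitive.**

**Corollary 4.2.** *For fixed $n\ge3$, as $\lambda\to0$,*

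$$\kappa_n(\lambda)\sim c_n\lambda^{1-1/n},\qquad c_n=\left(\frac{(n-1)(n-2)}{n^2}\right)^{1-1/n}.$$

Correlation thus multiplies the competitive markup by a factor of order $\lambda^{-1/n}$. The entry of a third firm can raise the worst-case average price by an arbitrarily large factor.

**(3) Harmful correlation requires neither valuable signals nor prices that rise together.** One might expect each firm to benefit from knowing its own recommendation. In the worst case for consumers, it does not.

**Proposition 4.3.** *For $n\ge3$, the maximum in Theorem 4.1 is attained by a symmetric equilibrium in which the price $\kappa_n(\lambda)v$ is a best response after almost every signal.*

One might also expect harm to come from making high prices coincide. If that is all an algorithm does, it causes no harm.

**Theorem 4.4.** *Fix $v$ and consider a correlated equilibrium that is symmetric across firms. Suppose that $\mathbb P(\min_{j\ne i}p_j>s\mid p_i=x)$ is nondecreasing in $x$ for every $s$. Then $\Pi=\lambda v$.*

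## 5. Accuracy and Correlation in Algorithm Development

We now ask which algorithms the industry would like to have.

### 5.1 Model

Before prices are set, a vendor chooses the joint distribution of the firms' signals. It cannot enforce prices or make transfers. We evaluate each design by its most profitable equilibrium.

We consider two classes of designs. In a *shared-prediction* design, all firms observe one prediction $S$, together with private signals that are jointly independent of $v$ given $S$. We measure the prediction's performance by its value to a monopolist,

$$M(S)=\mathbb E\Big[\max_p\ p\,\mathbb P(v\ge p\mid S)\Big].$$

In an *unrestricted* design, firms may make different and arbitrarily correlated errors about $v$. Let $\Pi_n^*(\lambda,F)$ be the supremum of equilibrium profit over unrestricted designs.

### 5.2 Results

The first result gives the exact amount of accuracy that correlation can replace.

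**Corollary 5.1.** *Under the captive rule, the equilibrium profits of shared-prediction designs with prediction $S$ form the interval $[\lambda M(S),\kappa_n(\lambda)M(S)]$. The best such design beats the benchmark $\lambda\mathbb Ev$ if and only if*

$$\frac{M(S)}{\mathbb Ev}>\frac{\lambda}{\kappa_n(\lambda)}.$$

This never happens with two firms. With three or more and small $\lambda$, it happens even when $S$ is uninformative.

For unrestricted designs, let $V$ be the quantile function of $F$ and put $\Phi(q)=\int_q^1V(z)^{n/(n-1)}\,dz$.

**Theorem 5.2.**

*(a) For $n=2$ and every $\lambda$,*

$$\Pi_2^*(\lambda,F)\le\lambda\Big(\bar v+\sqrt{\bar v^2-\mathbb E[v^2]}\Big).$$

*(b) For $n\ge3$,*

$$\lim_{\lambda\to0}\frac{\Pi_n^*(\lambda,F)}{\lambda^{1-1/n}}=C_n(F):=\max_{q\in[0,1]}\ n\,q^{1/n}\left(\frac{n-2}{n^2}\,\Phi(q)\right)^{1-1/n}.$$

The designs that approach this limit stage their price wars over the top $1-q$ of consumers. High valuations do the most good there, because they let the firms outside the war hold high prices. Most of the profit is then collected from the remaining consumers. This reallocation is possible only because firms are unsure which consumer they face.

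**Corollary 5.3.** *Let $n\ge3$ and suppose $v$ is not constant. Then $C_n(F)>c_n\mathbb Ev$. Hence, for all sufficiently small $\lambda$, some inaccurate algorithms have an equilibrium more profitable than every equilibrium of every collection of accurate algorithms.*

## 6. Worked Examples

**Accurate algorithms.** When $\lambda=n/(2(n-1))$, we have $\gamma=1$ and equation (1) separates. The minimum in (2) occurs at $t=1/(n-2)$, giving

$$\kappa_n=\left(\frac{n-2}{2(n-1)}\right)^{1-1/n}\left(\frac{n-2}{2}\right)^{1/(n-4)},$$

where the last factor is $e^{1/2}$ for $n=4$.

| $n$ | Competitive share $\lambda$ | Maximum share $\kappa_n$ | Consumer welfare lost |
|---|---|---|---|
| 3 | 0.750 | 0.794 | 17% |
| 4 | 0.667 | 0.723 | 17% |
| 5 | 0.625 | 0.684 | 16% |
| 6 | 0.600 | 0.659 | 15% |

**Two consumer types.** As in Jo et al., let $v=H$ with probability $\theta$ and $v=L<H$ otherwise. If $\theta\ge1-1/n$, the maximum in Theorem 5.2 occurs at $q=1/n$ and equals $c_nH$. To first order, correlated errors then earn as much as the best design would earn if every consumer had the high valuation.

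## 7. Discussion

The concern raised by Jo et al. survives free undercutting, and its proportional size is unbounded. The mechanism changes, however. Among accurate algorithms, neither independence nor complete homogeneity raises prices. The harm comes from a common source giving different firms different, dependent outputs.

Our results have limitations. They describe which equilibria exist, and do not show that ordinary training practices produce the worst ones. Firms are symmetric, and consumers compare either all prices or none. For unrestricted errors, our answer is sharp only as $\lambda\to0$ with $n\ge3$. We do not claim that the duopoly bound is tight when $v$ is random.

### 7.1 Legal Implications

**Firm-by-firm audits can accept the worst case.** Fix $v$. In the equilibrium of Proposition 4.3, no firm gains by systematically replacing one price with another, so none has calibrated regret. The equilibrium is also information-value-free in the sense of Hartline et al. (2026), because a single fixed price earns as much as following the algorithm. Both standards therefore permit an average price of $\kappa_n(\lambda)v$, compared with the competitive $\lambda v$.

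**Similarity is an incomplete plus factor.** A vendor might defend itself by showing that its clients receive different recommendations and often undercut each other. Our constructions have both features. By Theorem 4.4, a symmetric scheme with a known valuation can raise prices only if a higher recommendation sometimes makes cheap rivals more likely. An inquiry should therefore examine the joint distribution of a vendor's recommendations. For accurate algorithms, requiring the randomization to be independent across clients, given the valuation, restores the competitive profit.

## References

Ashlagi, I., Monderer, D., and Tennenholtz, M. On the value of correlation. *Journal of Artificial Intelligence Research*, 2008.

Aumann, R. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1974.

Baye, M., Kovenock, D., and de Vries, C. It takes two to tango: Equilibria in a model of sales. *Games and Economic Behavior*, 1992.

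Baye, M. and Morgan, J. A folk theorem for one-shot Bertrand games. *Economics Letters*, 1999.

Bergemann, D., Brooks, B., and Morris, S. The limits of price discrimination. *American Economic Review*, 2015.

Bergemann, D., Brooks, B., and Morris, S. Search, information, and prices. *Journal of Political Economy*, 2021.

Bommasani, R., Creel, K., Kumar, A., Jurafsky, D., and Liang, P. Picking on the same person: Does algorithmic monoculture lead to outcome homogenization? *NeurIPS*, 2022.

Calvano, E., Calzolari, G., Denicolò, V., and Pastorello, S. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 2020.

Hartline, J., Long, S., and Zhang, C. Regulation of algorithmic collusion. *Symposium on Computer Science and Law*, 2024.

Hartline, J., Wang, C., and Zhang, C. The computable but not learnable information-value-free equilibria and regulation of algorithmic collusion. arXiv:2607.27128, 2026.

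Jann, O. and Schottmüller, C. Correlated equilibria in homogeneous good Bertrand competition. *Journal of Mathematical Economics*, 2015.

Jo, N., Creel, K., Wilson, A., and Raghavan, M. Homogeneous algorithms can reduce competition in personalized pricing. arXiv:2503.15634, 2025.

Kleinberg, J. and Raghavan, M. Algorithmic monoculture and social welfare. *PNAS*, 2021.

Myerson, R. Dual reduction and elementary games. *Games and Economic Behavior*, 1997.

Pavlov, G. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023.

Rudov, K., Sandomirskiy, F., and Yariv, L. Extreme equilibria: The benefits of correlation. arXiv:2604.27258, 2026.

Varian, H. A model of sales. *American Economic Review*, 1980.

Xu, Z., Zhang, M., and Zhao, W. A note on market segmentation and Bertrand competition. arXiv:2608.07918, 2026.

## A. Model (Continued)

### A.1 The Unit Game

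Throughout the proofs we divide utilities by $1-\lambda$ and put $k=\lambda/(n(1-\lambda))$. Then

$$r=\frac{k}{1+k},\qquad (1-\lambda)(1+nk)=1,\qquad k(n-1-\gamma)=\gamma. \tag{3}$$

A firm that knows $v$ never prices above $v$ in equilibrium, since pricing at $v$ earns a positive amount. The two rules for lazy consumers then coincide. Conditioning on $v$ and setting $x_i=p_i/v$ gives the *unit game*

$$\pi_i(x)=x_i(k+\omega_i),\qquad x_i\in[0,1],$$

where $\omega_i$ is firm $i$'s share of shoppers. Price $1$ guarantees $k$, and a price below $r$ earns less than $k$. So every correlated equilibrium is supported on $[r,1]^n$ and has $\Pi\ge\lambda$.

Let $G(s)=k(1/s-1)$. Independent prices with $\mathbb P(x_i\ge s)=G(s)^{1/(n-1)}$ on $[r,1]$ make every price in $[r,1]$ earn $k$. This is the symmetric Nash equilibrium, with $\Pi=\lambda$.

Our upper bounds do not depend on how ties are broken. They use only that shoppers go to cheapest firms and that a strictly cheapest deviator gets them all.

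### A.2 Pairing Low and High Prices

Let $n\ge3$ and write $\kappa=\kappa_n(\lambda)$. Define

$$w=\frac{1+A}{1+nt},\quad u=\frac{1+\gamma A}{1-ct},\quad \Delta=(n-1)w-\gamma u,\quad \Gamma=w+(n-2-\gamma)u.$$

Equation (1) says $A'=w+\gamma u$. Consequently

$$w'=-\frac{\Delta}{1+nt},\qquad u'=\frac{\gamma\Gamma}{1-ct},\qquad u(0)=w(0)=1. \tag{4}$$

**Lemma A.1.** *The function $\Delta$ has a unique zero $t^*\in I$ and is positive before it. On $[0,t^*]$, $w$ strictly decreases, $u$ strictly increases, $\Gamma>0$, and $\Gamma\ge\Delta$. Moreover, $\kappa=w(t^*)=ru(t^*)\in(r,1)$.*

*Proof.* Since $A\ge0$, both $u$ and $w$ are positive. We have

$$\Delta=(n-1)(w-ru),\qquad \Gamma=\frac{\Delta}{n-1}+(n-2)(1-r)u.$$

Thus $\Delta(0)>0$, and $u'>0$ wherever $\Delta\ge0$. At any zero of $\Delta$ we have $w'=0$, so $\Delta'<0$. Hence there is at most one zero.

If there were none, then $ru<w\le1$ throughout $I$. But $(\log u)'\ge\gamma(n-2)(1-r)/(1-ct)$, whose integral over $I$ diverges for every value of $c$. This is a contradiction.

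So $\Delta$ changes sign exactly once, and by (4), $w$ is minimized there. Finally, $\Gamma-\Delta=(n-2)(u-w)\ge0$ on $[0,t^*]$. ∎

For $t\in[0,t^*]$, define a *low* price and a *high* price,

$$\ell(t)=\kappa/u(t),\qquad h(t)=\kappa/w(t).$$

As $t$ increases, $\ell$ falls from $\kappa$ to $r$ and $h$ rises from $\kappa$ to $1$. Every $x\in[r,1]$ equals $\ell(t)$ or $h(t)$ for a unique $t$, which we call its *index*. Write $x^-=\ell(t)$ and $x^+=h(t)$. The interval $[x^-,x^+]$ contains $\kappa$ and has $x$ as an endpoint.

## B. Proofs

### B.1 Proof of Theorem 4.1 and Proposition 4.3

Let $n\ge3$. We first bound profit by a weighted sum of obedience constraints, a standard form of duality for correlated equilibrium (see Myerson, 1997). We then construct an equilibrium that attains the bound.

**Lemma B.1.** *Every correlated equilibrium of the unit game has $\Pi\le\kappa$. Equality requires*

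*(i) $x_{(3)}\ge (x_{(1)})^+$ almost surely, where $x_{(j)}$ is the $j$th lowest price.*

*Equality holds if, in addition to (i),*

*(ii) after almost every recommendation $x$, all prices in $(x^-,x^+)$ are best responses.*

*Proof.* **Step 1: the deviations.** Define continuous increasing functions $e,f$ on $[r,1]$ by

$$e(\ell(t))=\kappa(k-\gamma^2t),\quad e(h(t))=\kappa(k+\gamma t),\quad f(\ell(t))=-\kappa\gamma t,\quad f(h(t))=\kappa t.$$

Let $\Lambda_x$ be the atomless measure on $[x^-,x^+]$ given by $de(s)/s$ if $x$ is low and by $df(s)/s$ if $x$ is high. Write $|\Lambda_x|$ for its mass, and let $C(x,z)=\int_{s<z}s\,\Lambda_x(ds)$. Using $A'=w+\gamma u$ gives the following values.

| | $\lvert\Lambda_x\rvert$ | $(1+\lvert\Lambda_x\rvert)\,x$ | $C(x,\infty)$ |
|---|---|---|---|
| $x=\ell(t)$ | $\gamma A(t)$ | $\kappa(1-ct)$ | $\kappa\gamma(1+\gamma)t$ |
| $x=h(t)$ | $A(t)$ | $\kappa(1+nt)$ | $\kappa(1+\gamma)t$ |

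Since $c+\gamma(1+\gamma)=\gamma(n-1-\gamma)$, equation (3) shows that in both cases

$$k\big[(1+|\Lambda_x|)x-C(x,\infty)\big]=e(x). \tag{5}$$

Let $z_i=\min_{j\ne i}x_j$, and define

$$\Psi(x)=\sum_i\Big(\pi_i(x)+\int\big[\pi_i(x)-s(k+\mathbf 1\{s<z_i\})\big]\Lambda_{x_i}(ds)\Big).$$

The masses $|\Lambda_x|$ are bounded by some constant $B$. A firm recommended $x$ can therefore move to $s$ according to $\Lambda_x/B$ and otherwise stay at $x$. Obedience against this deviation gives $\sum_i\mathbb E\pi_i\le\mathbb E\Psi$, with equality under (ii).

**Step 2: a pointwise identity.** Relabel firms so that $x_1\le\dots\le x_n$. We claim that

$$\Psi(x)=\kappa(1+nk)-\sum_{j\ge3}\max\{e(x_1^+)-e(x_j),0\}. \tag{6}$$

By (5),

$$\Psi(x)=(1+|\Lambda_{x_1}|)x_1+e(x_1)-C(x_1,x_2)+\sum_{j\ge2}\big[e(x_j)-C(x_j,x_1)\big].$$

Let $t$ be the index of $x_1$. If $x=h(t')$ with $t'\ge t$, then $C(x,x_1)=f(x_1)+\kappa\gamma t'$, so

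$$e(x)-C(x,x_1)=\kappa k-f(x_1). \tag{7}$$

*Suppose $x_1=h(t)$.* Then (7) applies to every price in the profile, and $C(x_1,x_2)=C(x_1,x_1)$. Hence $\Psi=\kappa(1+nt)+n\kappa(k-t)=\kappa(1+nk)$. This is (6), because $x_1^+=x_1$.

*Suppose $x_1=\ell(t)$.* If $x_j\le h(t)$, its index is at most $t$, so $C(x_j,x_1)=0$. If $x_j>h(t)$, the right side of (7) equals $e(h(t))$. In both cases,

$$e(x_j)-C(x_j,x_1)=e(\min\{x_j,h(t)\}).$$

Also $C(x_1,x_2)=e(\min\{x_2,h(t)\})-e(\ell(t))$. The terms involving $x_2$ cancel, leaving

$$\Psi=\kappa(1-ct)+2e(\ell(t))+\sum_{j\ge3}e(\min\{x_j,h(t)\}).$$

By the definition of $c$, we have $\kappa(1-ct)+2e(\ell(t))+(n-2)e(h(t))=\kappa(1+nk)$. This proves (6).

The sum in (6) is nonnegative, and it vanishes almost surely exactly under (i). Taking expectations and multiplying by $1-\lambda$ proves the lemma. ∎

**Lemma B.2.** *The unit game has a symmetric correlated equilibrium satisfying (i) and (ii). In it, $\kappa$ is a best response after almost every recommendation.*

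*Proof.* **Step 1: a monotone weight.** On $[0,t^*]$, define

$$Z(t)=\exp\int_t^{t^*}\Big(\frac1{1+ns}+\frac{\gamma^2}{1-cs}\Big)ds,$$

$$R(t)=1+\int_t^{t^*}\frac{Z(s)}{1+ns}\,ds,\qquad Q(t)=\int_t^{t^*}\frac{\gamma Z(s)}{1-cs}\,ds.$$

Then $Z=R+\gamma Q$, since the two sides have the same derivative and agree at $t^*$. Define $g$ on $[r,1)$ by

$$g(\ell(t))=\frac{\kappa Z(t)}{\Gamma(t)},\qquad g(h(t))=\frac{\kappa Z(t)}{\Delta(t)}.$$

These agree at $t=0$. From (4) and Lemma A.1,

$$\Big(\log\frac Z\Gamma\Big)'=-\frac{1-\Delta/\Gamma}{1+nt}-\frac{(n-2)\gamma}{1-ct}<0,$$

$$\Big(\log\frac Z\Delta\Big)'=\frac{n-2}{1+nt}+\frac{\gamma^2(\Gamma/\Delta-1)}{1-ct}>0.$$

Since $\ell$ decreases and $h$ increases, $g$ is increasing on $[r,1)$.

Let $\mu$ have density $g(x)/x^2$ on $[r,1)$ and an atom of mass one at $1$. Changing variables with (4) gives

$$\mu([r,\ell(t)])=Q(t),\qquad \mu([h(t),1])=R(t). \tag{8}$$

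**Step 2: the algorithm.** For $z\in[r,1)$, let $\nu_z$ be the measure that has density $g(z)/x^2$ on $(z,z^+)$ and agrees with $\mu$ on $[z^+,1]$. Put $a(z)=|\nu_z|/(n-1)$. This function is positive and bounded. Generate recommendations as follows.

1. Draw the lowest price $z\in[r,1)$ with density proportional to $a(z)/z^2$.
2. Split $\nu_z$ into $n-1$ consecutive quantile blocks of mass $a(z)$, dividing the atom at $1$ if necessary. Draw one price from each normalized block.
3. Assign the $n$ prices to the firms in uniformly random order.

**Step 3: beliefs.** Up to one common constant, the joint distribution of a firm's price $x$ and its lowest rival price $z$ is as follows. On $\{z>x\}$, it is $dx/x^2$ times the first block of $\nu_x$. On $\{z<x\}$, it is $\nu_z(dx)\,dz/z^2$.

For almost every pair $z<x$, we have $x<z^+$ exactly when $z<x^-$. Dividing by $dx/x^2$, a firm recommended $x<1$ therefore has this unnormalized belief about $z$:

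- density $g(z)/z^2$ on $[r,x^-)$;
- density $g(x)/z^2$ on $[x^-,x)$;
- the first block of $\nu_x$, of mass $a(x)$, above $x$.

Fix $x$ with index $t$, and write $a=a(x)$ and $g=g(x)$. By (8), the mass below $x$ is $b=Q(t)+g\,(1/x^--1/x)$. We claim that

$$k(a+b)+a=g/x. \tag{9}$$

By (3), this is equivalent to $(n-1)a+\gamma b=(n-1-\gamma)g/x$.

If $x$ is low, then $(n-1)a=R+g(u-w)/\kappa$ and $b=Q$. Hence

$$(n-1)a+\gamma b=Z+\frac g\kappa(u-w)=\frac g\kappa(\Gamma+u-w)=(n-1-\gamma)\frac{gu}{\kappa}.$$

If $x$ is high, then $(n-1)a=R$ and $b=Q+g(u-w)/\kappa$. Hence

$$(n-1)a+\gamma b=Z+\frac{\gamma g}\kappa(u-w)=\frac g\kappa(\Delta+\gamma u-\gamma w)=(n-1-\gamma)\frac{gw}{\kappa}.$$

This proves (9). Under the unnormalized belief, obeying earns exactly $g$.

**Step 4: price cuts.** For $s\in[r,x]$, monotonicity of $g(\cdot)$ bounds the belief mass of $(s,x)$ by $g\,(1/s-1/x)$. By (9), price $s$ earns at most

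$$s\big[g/x+g\,(1/s-1/x)\big]=g,$$

with equality for $s\in[x^-,x]$. Prices below $r$ earn less than price $r$. Taking $s=r$ also shows that

$$k(a+b)\le g. \tag{10}$$

**Step 5: price increases.** Let $s\in(x,1]$. The belief mass of $[s,1]$ is $\max\{a-\nu_x((x,s)),0\}$. So price $s$ earns at most

$$\max\Big\{sk(a+b),\ \ s\big[g/x-\nu_x((x,s))\big]\Big\},$$

and exactly this amount if $s<1$. The first term is at most $g$ by (10). Monotonicity gives $\nu_x((x,s))\ge g\,(1/x-1/s)$, with equality for $s\le x^+$. So the second term is at most $g$, with equality for $s\le x^+$.

**Step 6: the top price.** A firm recommended $1$ has unnormalized belief $dz/z^2$ on $[r,1)$, of total mass $1/k$. Every $s\in[r,1]$ earns $s(1+1/s-1)=1$, and lower prices earn less.

Steps 4–6 prove obedience, property (ii), and the claim about $\kappa$. Finally, (9) and (10) give

$$\nu_x((x,x^+))=g/x-g/x^+\le g/x-k(a+b)=a.$$

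Thus all the mass of $\nu_x$ below $x^+$ lies in the first block, which proves (i). ∎

*Completing the proof.* For $n\ge3$, Lemmas B.1 and B.2 show that the maximum profit in the unit game is $\kappa<1$. The symmetric Nash equilibrium puts all prices below $\kappa$ with positive probability, so it violates (i). Hence $\lambda<\kappa$.

For $n=2$, Theorem 5.2(a) with $v\equiv\bar v=1$ gives $\Pi\le\lambda$. Its proof below does not use Theorem 4.1.

Public lotteries between the best equilibrium and the Nash equilibrium give all intermediate profits. Conditioning on $v$ and scaling prices gives the stated interval and Proposition 4.3. Every consumer buys, so consumer welfare is $\mathbb Ev-\Pi$. ∎

### B.2 Uniform Price Cuts and Proof of Theorem 4.4

Consider any obedient distribution of $(p,v)$. Let $d_i$ be $n$ times the probability that a lazy consumer buys from firm $i$, given $(p,v)$. Under either rule, $\sum_id_i\le n$, and $d_i$ does not fall when $p_i$ falls. Put $\alpha=1/(n-1)$ and

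$$T(s)=\mathbb P(s<p_{(1)}\le v),\qquad N(s)=\mathbb E\sum_id_i\mathbf 1\{p_i>s\},$$

$$K(t)=\int_t^{\bar v}\big(T(s)+kN(s)\big)\,ds.$$

The total normalized profit earned at prices above $t$ is $K(t)+t(T(t)+kN(t))$. In particular, $\Pi=(1-\lambda)K(0)$. The next lemma adapts the argument of Bergemann et al. (2021).

**Lemma B.3.** *For $0<t\le\bar v$,*

$$(n-1)\,tT(t)\le K(t)\qquad\text{and}\qquad t^\alpha K(t)\le k\int_t^{\bar v}s^\alpha N(s)\,ds.$$

*Proof.* Let a firm replace every price above $t$ by $t$. It keeps its lazy consumers and wins the shopper whenever $t<p_{(1)}\le v$. Summing the $n$ obedience constraints gives

$$K(t)+tT(t)+ktN(t)\ge ntT(t)+ktN(t),$$

which is the first inequality. It implies $(t^\alpha K)'\ge-kt^\alpha N$ almost everywhere. Integrating and using $K(\bar v)=0$ gives the second. ∎

*Proof of Theorem 4.4.* Work in the unit game, and define

$$\varphi(x)=\sup_{s\in\mathbb Q\cap[0,1]}s\big(k+\mathbb P(z_i>s\mid x_i=x)\big).$$

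By assumption, $\varphi$ is nondecreasing. Obedience makes the conditional payoff at $x$ at least $\varphi(x)$ almost surely. Letting $s\uparrow x$ shows that it is at most $\varphi(x)$.

Let $\hat x$ be the top of the price support. For $0<t<\hat x$, Lemma B.3 gives

$$(n-1)tT(t)\le K(t)\le(\hat x-t)\big(T(t)+kN(t)\big).$$

So $T(t)/N(t)\to0$ as $t\uparrow\hat x$. By monotonicity and symmetry,

$$\mathbb E\varphi(x_i)\le\mathbb E[\varphi(x_i)\mid x_i>t]\le k+T(t)/N(t)\longrightarrow k.$$

Each firm can guarantee $k$, so it earns exactly $k$. ∎

### B.3 Proof of Corollary 5.1

Condition on $S$, and let $m(p)=p\,\mathbb P(v\ge p\mid S)$. This function is upper semicontinuous and left-continuous. Call its maximum $m^*$. Prices are conditionally independent of $v$, so under the captive rule firm $i$ earns $m(p_i)(k+\omega_i)$, where $\omega$ divides one unit among the cheapest firms.

For $s\in[0,1]$, let $P(s)=\min\{p:m(p)\ge sm^*\}$. Left-continuity gives $m(P(s))=sm^*$, so $P$ is strictly increasing. Any price $p$ is weakly dominated by $P(m(p)/m^*)\le p$. Applying $P$ to a correlated equilibrium of the unit game therefore gives an equilibrium with profit multiplied by $m^*$.

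Conversely, in any equilibrium $m(p_i)=\max_{p\le p_i}m(p)$ almost surely, because a lower price with a larger value of $m$ is strictly better. Put $x_i=m(p_i)/m^*$. Shoppers then go to firms with the lowest $x_i$, and deviating to $P(s)$ wins them all whenever $s<\min_{j\ne i}x_j$. The unit-game upper bounds do not depend on tie-breaking, so conditional profit is at most $\kappa_n(\lambda)m^*$. Deviating to $P(1)$ shows that it is at least $\lambda m^*$. Now average over $S$. ∎

### B.4 Proof of Theorem 5.2

**Part (a).** Scale so that $\bar v=1$. Write $K(0)=2y$ and $D(s)=\mathbb P(v\ge s)$. We may assume $y>0$.

Under either rule, $N(s)\le\sum_i\mathbb P(p_i>s,\,v\ge s)$. For the persistent rule, this holds because if the only affordable price exceeds $s$, then both prices do.

By always charging $s$, firm $j$ earns at least $s[kD(s)+\mathbb P(p_i>s,\,v\ge s)]$, where $i$ is its rival. Summing over firms gives $sN(s)\le2y-2ksD(s)$. Since $\int_t^12sD(s)\,ds\ge\mathbb E[v^2]-t^2$, Lemma B.3 yields

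$$tK(t)\le2ky(1-t)-k^2\big(\mathbb E[v^2]-t^2\big).$$

Also $2y\le(1+2k)t+K(t)$. Combining the two, with $X=(1+k)t$,

$$0\le X^2-2yX+2ky-k^2\mathbb E[v^2].$$

Since $2y\le1+2k$, we may choose $X=y$. This gives $(y-k)^2\le k^2(1-\mathbb E[v^2])$. The claim follows from $\Pi=2y(1-\lambda)$ and $2k(1-\lambda)=\lambda$.

**Part (b), upper bound.** Take any sequence of obedient distributions with $k\to0$. Lemma B.3 gives $K(t)=O(kt^{-\alpha})$. Since $K(0)\le(1+nk)t+K(t)$, choosing $t=k^{1-1/n}$ shows that $K(0)=O(k^{1-1/n})$.

Fix $\delta\in(0,\underline v)$. Constants below may depend on $\delta$. Define the events

$$E=\{p_{(2)}>\delta\},\qquad W=\{\delta<p_i\le v\text{ for some }i\}.$$

Pass to a subsequence along which $\mathbb P(W)\to1-q$ for some $q\in[0,1]$.

*First, we bound the contribution of high prices.* Summing the constraints against always charging $\delta$ gives $\delta\,\mathbb P(E)\le K(0)\to0$. Outside $E$, at least two firms offer affordable prices of at most $\delta$. Under either rule, the firms pricing above $\delta$ then have total weight $\sum d_i\le n-2$. Hence

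$$\sum_id_ip_i^{1+\alpha}\le n\delta^{1+\alpha}+n\bar v^{1+\alpha}\mathbf 1_E+(n-2)v^{1+\alpha}\mathbf 1_W.$$

We also have $\mathbb E[v^{1+\alpha}\mathbf 1_W]\le\Phi(1-\mathbb P(W))$. With $B_\delta=(n-2)\Phi(q)+n\delta^{1+\alpha}$, Lemma B.3 gives

$$K(t)\le kt^{-\alpha}\,\frac{B_\delta+o(1)}{1+\alpha}. \tag{11}$$

*Second, we show that shoppers pay very little on $W$.* By Lemma B.3, total profit at prices above $\delta$ is $O(k)$. Let a firm replace all such prices by $s\le\delta$. Summing the constraints gives $s\,\mathbb P(W,\,p_{(1)}>s)=O(k)$, uniformly in $s$. Therefore, for $t\le\delta$,

$$K(0)-K(t)\le t\,\mathbb P(W^c)+\int_0^t\min\{1,O(k)/s\}\,ds+nkt=t\,\mathbb P(W^c)+O\big(k\log\tfrac1k\big). \tag{12}$$

Set $t=\tau k^{1-1/n}$ in (11) and (12), for fixed $\tau>0$. Optimizing over $\tau$ after taking the limit gives

$$\limsup\frac{K(0)}{k^{1-1/n}}\le\inf_{\tau>0}\Big(q\tau+\frac{B_\delta\,\tau^{-\alpha}}{1+\alpha}\Big)=n\,q^{1/n}(B_\delta/n)^{1-1/n}.$$

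Maximize over $q$, let $\delta\to0$, and use $k\sim\lambda/n$. This gives the upper bound $C_n(F)$.

**Part (b), lower bound.** Fix $q,\varepsilon\in(0,1)$ and let $\eta=(n-2)/n$. Obedience is linear and homogeneous, so we may add obedient measures of any mass.

*Step 1: a building block with valuation $1$.* For $\beta$ in a fixed compact subset of $(0,\infty)$, put

$$y=\big((1-\varepsilon)k\eta/\beta\big)^{1-1/n},\qquad t=y/(1+k).$$

For small $k$, uniformly in $\beta$, we have $r<t<1$ and $G(t)\le\varepsilon$. Add the following two measures.

- *War, with weight $1$.* Two randomly chosen firms draw independent prices with $\mathbb P(p_i\ge s)=G(s)$ on $[r,1]$. The others charge $1$.
- *Peace, with weight $\beta$.* All firms draw independent prices with $\mathbb P(p_i\ge s)=(y/s-k)^\alpha$ on $[t,1]$, including an atom at $1$. The profile $(1,\dots,1)$ is deleted, without renormalizing.

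War uses the asymmetric Nash equilibria of Baye et al. (1992). Peace is a truncated analogue of the unbounded-price equilibria of Baye and Morgan (1999).

A recommendation below $1$ is a best response in each component separately. It earns $k$ in war and $y$ in peace, and no price earns more.

Let $m\ge\eta$ be the mass with which a given firm is recommended $1$. That firm never wins the shopper, so obeying earns $km$. Deviating to $s\in[r,1)$ earns $s(km+Y(s))$, where

$$Y(s)=\eta\,G(s)^2+\beta(y-k)^\alpha\,y\Big(\frac1{\max\{s,t\}}-1\Big).$$

We need $Y(s)\le mG(s)$. For $s\ge t$, the identity $\beta y^{1+\alpha}=(1-\varepsilon)k\eta$ gives

$$Y(s)\le\eta\,G(s)\big(G(s)+1-\varepsilon\big)\le mG(s).$$

On $[r,t]$, the difference $Y-mG$ is a convex function of $G$. It is nonpositive at $t$, and it is zero at $r$ because $Y(r)=m$ and $G(r)=1$. So it is nonpositive throughout. Prices below $r$ earn less than price $r$, and the block is obedient.

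Counting only peace, the block's total profit is at least

$$n\beta y\big(1-(y-k)^\alpha\big)=(1-o(1))\,n\beta^{1/n}\big((1-\varepsilon)k\eta\big)^{1-1/n}. \tag{13}$$

All peace prices tend to zero in probability, uniformly in $\beta$.

*Step 2: matching the valuation distribution.* For $z\in(q,1)$, take the block with

$$\beta(z)=qV(z)^{1+\alpha}/\Phi(q),$$

and multiply its prices and valuation by $V(z)$. Call a draw *cheap* if it comes from peace and all its prices are at most $\underline v$. The other draws have mass at least $1$, and this mass tends to $1$ uniformly in $z$. Divide the block by that mass, and integrate over $z\in(q,1)$.

The resulting measure is obedient. Its non-cheap draws carry exactly the top $1-q$ of the valuation distribution. Its cheap draws have some total mass $q'\le\int_q^1\beta(z)\,dz=q$.

On each cheap draw, replace the valuation by $V(z')$, where $z'$ is independent and uniform on $(0,q)$. This weakly lowers the valuation while keeping every recommended price affordable. Payoffs from obeying are unchanged, and each deviation's payoff either stays the same or becomes zero. Obedience is therefore preserved under both rules.

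Finally, add mass $q-q'$ of consumers with the same distribution as $V(z')$. For them, firms play the symmetric Nash equilibrium at the true valuation. We now have an obedient probability distribution whose valuation marginal is $F$.

Since $1+(1+\alpha)/n=1+\alpha$, equation (13) shows that its normalized profit is at least

$$(1-o(1))\,n\big((1-\varepsilon)k\eta\big)^{1-1/n}\int_q^1V(z)\beta(z)^{1/n}dz=(1-o(1))\,n\,q^{1/n}\big((1-\varepsilon)k\eta\,\Phi(q)\big)^{1-1/n}.$$

Use $k\sim\lambda/n$, let $\varepsilon\to0$, and maximize over $q$. ∎

### B.5 Proof of Corollaries 4.2 and 5.3

If $v\equiv1$, every algorithm is accurate, so $\Pi_n^*=\kappa_n(\lambda)$. In this case $\Phi(q)=1-q$, and the maximum in Theorem 5.2(b) occurs at $q=1/n$ with value $c_n$. This proves Corollary 4.2.

For general $F$, monotonicity of $V$ gives $\Phi(1/n)\ge(1-1/n)\,\mathbb E[v^{n/(n-1)}]$. Taking $q=1/n$,

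$$C_n(F)\ge c_n\big(\mathbb E[v^{n/(n-1)}]\big)^{1-1/n}>c_n\mathbb Ev,$$

where the last step is Jensen's inequality, which is strict when $v$ is not constant. Comparing Theorem 5.2(b) with Theorem 4.1 and Corollary 4.2 proves Corollary 5.3. ∎
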